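\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Ridge partial correlation screening up to the optimal dimension, without marginal correlation or error tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ridge partial correlation (RPC) screening reduces the dimension of a regression problem in a single step. Wang, Nguyen, Dutta and Roy (2025) state that it is screening consistent when $\log p=o(n^{1-2\kappa-5\tau}/\log n)$, where $n^{-\kappa}$ is the smallest coefficient and $n^\tau$ is the condition number of the design. We show that this fails for a Gaussian model with one correlated pair. We then prove guarantees for the same procedure that reach the optimal order $\log p=o(n^{1-2\kappa})$, need only a finite error variance, and assume nothing about marginal correlations. Under their design assumptions, sure screening holds for all but a proportion $O(sn^{2\kappa+\tau}/p)$ of the positions of the $s$ true variables, and a version holds for every sub-Gaussian design. In factor models whose factor strength exceeds a sharp order, the true and null variables are separated for every position. Both results rest on a uniform approximation of the sample RPCs that allows arbitrary dependence among the predictors.
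\end{abstract}

\section{Introduction}

Studies in genomics and related fields often record far more predictors than observations, although few of the predictors affect the response. Variable selection is then usually preceded by a cheap screening step, which must not discard an important variable.

Sure independence screening (SIS) of Fan and Lv (2008) ranks marginal correlations, so its theory requires these to be large for the important variables. Forward regression (Wang, 2009) avoids this requirement by iterating. Factor profiled screening (Wang, 2012; Fan, Ke and Wang, 2020) first estimates and removes latent factors. High dimensional ordinary least squares projection (HOLP) of Wang and Leng (2016) was meant to avoid the requirement in one step, by ranking ridge or minimum norm coefficients. Wang, Nguyen, Dutta and Roy (2025), henceforth WNDR, refined HOLP by ranking ridge partial correlations (RPC). Their Theorem~1 has two conclusions: a threshold separates the true variables from the others, and the retained model contains the true model. It is deduced from Theorem~3 of Wang and Leng (2016).

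Both of these theorems are false as stated (Proposition~\ref{prop:false}). When $p$ is very large and $\Sigma$ is well conditioned, the Gram matrix of Gaussian observations is nearly a multiple of the identity (see Hall, Marron and Neeman, 2005). RPC and HOLP then behave like SIS. In this paper we determine what RPC estimates (Theorem~\ref{thm:approx}) and use this to recover each conclusion without a marginal correlation condition. Sure screening holds for almost every position of the true variables (Theorem~\ref{thm:sure}). Separation holds for every position in factor models (Theorem~\ref{thm:factor}), with no need to estimate the factors or their number. For the designs of WNDR and for the factor models, the exponent $1-2\kappa-5\tau$ becomes $1-2\kappa$, which no method can improve. The tail condition on the errors is removed, and the penalty may be of order $p$.

Theorem~\ref{thm:approx} is a deterministic equivalent. The dimension-free equivalents of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) assume that quadratic forms in the predictors concentrate, as do the local laws of Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026). We do not assume this, and we obtain the exponential probability bounds that ultrahigh-dimensional screening needs. The usual scalar equation is replaced by a matrix equation of the type introduced by Maronna (1976). Related observation weights appear for elliptical data in El Karoui (2009) and for mixtures in Louart and Couillet (2018). Our design condition and Lemma~\ref{lem:good} are modelled on Tsigler and Bartlett (2023). The leave-one-out martingale method is classical (Bai and Silverstein, 2010). Averaging over supports was used for the lasso and for marginal regression by Cand\`es and Plan (2009), Bajwa, Calderbank and Jafarpour (2010) and Genovese et al.\ (2012).

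Section~\ref{sec:method} describes the method and states the results. Section~\ref{sec:ex} gives examples, three of which show sharpness, and Section~\ref{sec:disc} is a short discussion. The proofs are in the supplement.

\section{Ridge partial correlation screening method}\label{sec:method}

\subsection{Regression model}

Let $x=(x_1,\dots,x_p)^\top$ have mean zero and a positive definite covariance matrix $\Sigma$ with unit diagonal. Let $(\bx_k,\eta_k)$, $k=1,\dots,n$, be independent copies of a pair $(x,\eta)$, where $n\ge2$. Let $X$ be the matrix with rows $\bx_k^\top$. We observe $X$ and
\begin{equation}\label{eq:model}
Y=\beta_01_n+(\eta_1,\dots,\eta_n)^\top+\varepsilon ,
\end{equation}
where $\varepsilon$ is any random vector independent of the pairs. Put $\hat\sigma^2=\|\varepsilon-\bar\varepsilon1_n\|^2/n$. The linear model is the case $\eta=x^\top\beta$, with true model $t=\{i:\beta_i\neq0\}$. Binary regression is the case $\eta\in\{0,1\}$, $\varepsilon=0$.

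\subsection{Sample and population ridge partial correlations}

Let $\tilde Y$ be the centered response. Let $\tilde X$ be $X$ with its columns centered and scaled to length $\sqrt n$. For $\lambda>0$, WNDR define the sample RPC $R_{i,\lambda}$ as minus the $(1,i+1)$ entry of the correlation matrix of
\[
\begin{pmatrix}\tilde Y^\top\tilde Y&\tilde Y^\top\tilde X\\ \tilde X^\top\tilde Y&\tilde X^\top\tilde X+\lambda I\end{pmatrix}^{-1}.
\]
The submodel $\gamma^K$ consists of the $K$ variables with the largest $|R_{i,\lambda}|$. Write $\hat\beta=(\tilde X^\top\tilde X+\lambda I)^{-1}\tilde X^\top\tilde Y$, $\xi_i=[(\tilde X^\top\tilde X+\lambda I)^{-1}]_{ii}$ and $S_\lambda=\tilde Y^\top(\tilde Y-\tilde X\hat\beta)$. Block inversion gives
\begin{equation}\label{eq:score}
R_{i,\lambda}^2=\frac{\lambda\hat\theta_i^2}{\mu^2S_\lambda+\lambda\hat\theta_i^2},\qquad \hat\theta_i=\frac{\mu\hat\beta_i}{\sqrt{\lambda\xi_i}},
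\end{equation}
where $\mu>0$ is a normalizing constant chosen below. Thus RPC ranks the $|\hat\theta_i|$, whereas ridge HOLP ranks the $|\hat\beta_i|$.

\begin{definition}\label{def:pop}
Let $M$ be the positive definite solution of
\begin{equation}\label{eq:fixed}
M=nE(\omega xx^\top),\qquad \omega=\{\lambda+x^\top(I+M)^{-1}x\}^{-1}.
\end{equation}
With $\bar x=E(\omega x)/E\omega$, put $\Gamma=nE\{\omega(x-\bar x)(x-\bar x)^\top\}$, $g=nE\{\omega(x-\bar x)\eta\}$ and $H=\Gamma(I+\Gamma)^{-1}$. The population score of $x_i$ is
\[
\theta_i=\mu[(I+\Gamma)^{-1}g]_i\big/\sqrt{1-H_{ii}} .
\]
\end{definition}

Lemma~\ref{lem:pop} shows that $M$ exists and is unique under the assumptions below. The population score is the RPC score of the law of $(x,\eta)$ reweighted by $\omega$. In the linear model, $\theta_i=\mu(H\beta)_i/\sqrt{1-H_{ii}}$.

\subsection{Screening consistency}

We write $a_n\prec b_n$ for $a_n=o(b_n)$, $a_n\preceq b_n$ for $a_n=O(b_n)$, and $\asymp$ for two-sided bounds up to constants. Extreme eigenvalues are denoted by $\alpha_{\min}$ and $\alpha_{\max}$, and the sub-Gaussian norm by $\|\cdot\|_{\psi_2}$. WNDR assume the following.
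\begin{itemize}
\item[A1] The model is linear, and the errors are i.i.d.\ with $P(|a^\top\varepsilon|>\sigma u)\le e^{1-q(u)}$ for unit vectors $a$.
\item[A2] The vector $z=\Sigma^{-1/2}x$ is spherically symmetric. With probability at least $1-e^{-C_1n}$, the spectrum of $X\Sigma^{-1}X^\top/p$ lies in $[1/c_1,c_1]$.
\item[A3] The response has bounded variance, $\min_{i\in t}|\beta_i|\succeq n^{-\kappa}$, $|t|\preceq n^\nu$ and $\mathrm{cond}(\Sigma)\preceq n^\tau$.
\item[A4] $p\succ n^{1+\tau}$, $\lambda\prec n^{1-5\tau/2-\kappa}$, and $\log p$ is of smaller order than both $n^{1-2\kappa-5\tau}/\log n$ and $q(\sqrt{C_1}\,n^{1/2-2\tau-\kappa}/\sqrt{\log n})$.
\end{itemize}
When $2\kappa+5\tau+\nu<1$, their theorem asserts that, with probability tending to one, $t\subset\gamma^K$ for some $K\preceq n$ and
\begin{equation}\label{eq:sep}
\min_{i\in t}R_{i,\lambda}^2>\frac{\rho_n^2}{S_\lambda+\rho_n^2}>\max_{i\notin t}R_{i,\lambda}^2
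\end{equation}
for some sequence $\rho_n$.

\begin{proposition}\label{prop:false}
Let $p=n^3$, and let $x$ be Gaussian with $\Sigma_{12}=1/2$ and all other correlations zero. Let $\eta=2x_1-x_2$ and $\varepsilon\sim N(0,I)$. Then A1--A4 hold with $\kappa=\nu=\tau=0$ and $\lambda=1$. However, for every $K\prec p$,
\[
P(t\subset\gamma^K\text{ for some }\lambda>0)\to0 .
\]
The same holds for ridge HOLP, and whether or not the columns are standardized.
\end{proposition}

So a correct theorem must restrict either the coefficients or the design. We replace A1--A4 by two assumptions, with constants $A\ge1$, $\delta\in(0,1)$ and $c_0>0$.
\begin{itemize}
\item[B1] $E\exp(a^\top x)\le\exp(A^2a^\top\Sigma a/2)$ for all $a\in\mathbb R^p$.
\item[B2] There is an orthogonal projection $\Pi$ such that, with $m=\lambda+\tr(\Pi\Sigma)$,
\[
\mathrm{rank}(I-\Pi)\le c_0n,\quad n\,\alpha_{\max}(\Pi\Sigma\Pi)\le c_0m,\quad P(\lambda+\|\Pi x\|^2<\delta m)\le e^{-\delta n}.
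\]
\end{itemize}
We set $\mu=m/n$ and $d_i=[\mu\Sigma(\Sigma+\mu I)^{-1}]_{ii}\le\min(1,\mu)$.

Assumption B2 permits $c_0n$ eigenvalues of any size, and it persists when $\lambda$ increases. It is no restriction at all if $\lambda\ge p/c_0^2$: take $\delta=1/2$ and let $\Pi$ project on the eigenvectors with eigenvalues at most $p/(c_0n)$.

\begin{theorem}\label{thm:approx}
There are $c_0,C>0$, depending only on $A$ and $\delta$, with the following property. Suppose that B1 holds, that $\|\eta\|_{\psi_2}\le\varsigma$, and that B2 holds at $\lambda=\lambda_0$. Let $\log(np)\le L\le c_0n$ and $\lambda_0\ge e^{-L}$. Then, with probability at least $1-e^{-L}$, for all $i$ and all $\lambda\in[\lambda_0,e^L]$,
\[
|\hat\theta_i-\theta_i|\le C(\varsigma+\hat\sigma)\sqrt{\frac{d_iL}{n}},\qquad
\Big|\frac{\lambda\xi_i}{1-H_{ii}}-1\Big|\le C\sqrt{\frac Ln}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{s:approx} of the supplement.
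\end{proof}

From now on $c_0$ is the constant of this theorem. The theorem decides when separation occurs. Let $\Delta=\min_{i\in t}|\theta_i|-\max_{i\notin t}|\theta_i|$ and $r=2C(\varsigma+\hat\sigma)\sqrt{L/n}$. On the event of the theorem, \eqref{eq:sep} holds for a deterministic $\rho_n$ if $\Delta>r$, and for no $\rho_n$ if $\Delta<-r$. The bound is uniform in $\lambda$, so the penalty may be chosen from the data. The next result shows that the designs of WNDR are covered.

\begin{proposition}\label{prop:sph}
(a) Assume A2, $\mathrm{cond}(\Sigma)\preceq n^\tau$ and $p\succ n^{1+\tau}$. Conditionally on an event of probability at least $1-e^{-C_1n}$, the rows of $X$ are i.i.d. After multiplication by a scalar of order one, they satisfy B1 and B2 for large $n$, with the same $\Sigma$, with $\Pi=I$, and for all $\lambda>0$.

(b) If $z$ is spherically symmetric and $\eta=x^\top\beta$, then at each fixed $\lambda$ Theorem~\ref{thm:approx} holds with $\Gamma=\Sigma/\mu_*$ and $g=\Gamma\beta$, for a scalar $\mu_*\asymp\mu$.
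\end{proposition}

We have $\mu_*\Sigma(\Sigma+\mu_*I)^{-1}=\Sigma-\Sigma^2(\Sigma+\mu_*I)^{-1}$. Under A1--A4 the population score may therefore be taken to be
\begin{equation}\label{eq:marg}
\theta_i=(\mu/\mu_*)\{(\Sigma\beta)_i+O(n^{1+\tau}/p)\}.
\end{equation}
This is essentially a marginal covariance, which explains Proposition~\ref{prop:false}.

Such failures are rare. A \emph{placement} of $b\in\mathbb R^s$ is an injection $\pi:\{1,\dots,s\}\to\{1,\dots,p\}$. It defines the linear model with $\beta_{\pi(k)}=b_k$ and all other coefficients zero. In the remaining results $A$, $\delta$ and a number $B>0$ are fixed, $n$ is large, and $1/p\le\lambda\preceq p$. This range contains the three penalties used in the numerical work of WNDR.

\begin{theorem}\label{thm:sure}
Assume B1, B2 and $\mu\ge1$. Let $\|b\|\preceq1$ and $\min_k|b_k|\succeq n^{-\kappa}$. Put
\[
d=\min_id_i,\qquad N=n^{2\kappa}d^{-2}\min\{\mu,\alpha_{\max}(\Sigma)\},
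\]
and suppose that $\log p\prec d^2n^{1-2\kappa}$. There are constants $c,C>0$ such that, for all but a proportion $CsN/p$ of the placements and for all $K\ge CN$,
\[
P(t\subset\gamma^K)\ge1-\exp(-cd^2n^{1-2\kappa})-P(\hat\sigma>B).
\]
\end{theorem}
\begin{proof}
See Section~\ref{s:screen} of the supplement.
\end{proof}

Note that $d\ge\mu/\{\mu+\alpha_{\max}(\Sigma)\}$ and $d\ge\alpha_{\min}(\Sigma)/2$. By the second bound, the choice $\lambda=p/c_0^2$ gives $N\preceq pn^{2\kappa+2\tau-1}$ for every sub-Gaussian design with $p\ge n$ and $\alpha_{\min}(\Sigma)\succeq n^{-\tau}$, however large its other eigenvalues are. The first bound and Proposition~\ref{prop:sph}(a) give the following.

\begin{corollary}\label{cor:wndr}
Assume A2, $\mathrm{cond}(\Sigma)\preceq n^\tau$, $p\succ n^{1+\tau}$ and $\log p\prec n^{1-2\kappa}$. Let $b$ be as in Theorem~\ref{thm:sure}. For all but a proportion $O(sn^{2\kappa+\tau}/p)$ of the placements and for all $K\ge Cn^{2\kappa+\tau}$,
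\[
P(t\subset\gamma^K)\ge1-2\exp(-cn^{1-2\kappa})-P(\hat\sigma>B).
\]
\end{corollary}

Throughout the range $2\kappa+5\tau+\nu<1$ of WNDR, we may take $K=n$ and the exceptional proportion tends to zero. It is exponentially small when $p$ is exponentially large. For i.i.d.\ errors from any fixed law with variance below $B^2$, we have $P(\hat\sigma>B)\to0$. In contrast, A4 cannot hold for errors with polynomial tails, because it would require $\log p\prec\log n$.

For separation at every placement we use a latent factor structure.
\begin{itemize}
\item[B3] $x=G\phi+\zeta$, where $\phi\in\mathbb R^{k_0}$ has identity covariance and $Ee^{a^\top\phi}\le e^{A^2\|a\|^2/2}$. Given a $\sigma$-field $\mathcal F\supset\sigma(\phi)$, the $\zeta_i$ are independent, have variances at least $\delta$, and satisfy $E(e^{u\zeta_i}\mid\mathcal F)\le e^{A^2u^2/2}$.
\end{itemize}
The conditional variances may depend on the latent variables, as they do for genotypes from an admixed population.

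\begin{theorem}\label{thm:factor}
Assume B3, $k_0\prec n\prec p$, $\log p\prec n^{1-2\kappa}$ and
\begin{equation}\label{eq:strength}
\alpha_{\min}(G^\top G)\succ pn^{\kappa-1}+n^{2\kappa}.
\end{equation}
For every linear model with $\beta^\top\Sigma\beta\preceq1$ and $\min_{i\in t}|\beta_i|\succeq n^{-\kappa}$, there is $\rho_n$ such that \eqref{eq:sep} holds with probability at least $1-\exp(-cn^{1-2\kappa})-P(\hat\sigma>B)$. On this event $\gamma^{|t|}=t$.
\end{theorem}
\begin{proof}
See Section~\ref{s:screen} of the supplement.
\end{proof}

The theorem covers compound symmetry with a fixed positive correlation, even when a true variable is uncorrelated with the response. That design has $\mathrm{cond}(\Sigma)\asymp p$ and is excluded by A3 and A4.

\section{Examples}\label{sec:ex}

In these examples $\varepsilon\sim N(0,I)$, $\lambda=1$ and $0<\kappa<1/2$. In E.2--E.5 we apply Theorem~\ref{thm:approx} with $L=\log(np)$. In E.1--E.4 the predictors are Gaussian, so Proposition~\ref{prop:sph}(b) is available.

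\begin{itemize}
\item[E.1] \textbf{The dimension is optimal.} This is the usual Fano argument (see Wainwright, 2009). Let $\Sigma=I$ and $\eta=n^{-\kappa}x_j$, with $j$ uniformly distributed. The Kullback--Leibler divergence from the null model is $n^{1-2\kappa}/2$. Hence any list of $K$ variables contains $j$ with probability at most $(n^{1-2\kappa}/2+\log2)/\log(p/K)$. If $\log p\succ n^{1-2\kappa}$, every method with $K\le\sqrt p$ fails.

\item[E.2] \textbf{The model size in Corollary~\ref{cor:wndr} is sharp for RPC.} Let $r$ be the largest power of two below $n^{2\kappa}/64$. Let $V$ be the Sylvester--Hadamard matrix of order $r$ with its diagonal set to zero, so that $\|V\|\le2\sqrt r$. Take $p\asymp n^{2+\tau}$ and a block diagonal $\Sigma$ with blocks
\[
\tfrac12I+\tfrac12\{I+V/(2\sqrt r)\}\otimes 1_{\lceil n^\tau\rceil}1_{\lceil n^\tau\rceil}^\top .
\]
Then $\mathrm{cond}(\Sigma)\preceq n^\tau$, and all correlations within a block have modulus at least $2n^{-\kappa}$. Almost every placement of $b=(1,n^{-\kappa})$ uses two different blocks. By \eqref{eq:marg}, the whole block of the first variable then outranks the second variable. Its size is of order $n^{2\kappa+\tau}$.

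\item[E.3] \textbf{The factor strength is sharp.} Let $p=\lceil n^a\rceil$ with $a\ge1+\kappa$, so that the first term of \eqref{eq:strength} dominates. Let the first $r$ predictors, $2\le r<p$, have pairwise correlation $1/2$, and let the others be independent. Then $G^\top G=r/2$. Take $\eta=x_1+n^{-\kappa}x_p$. The Sherman--Morrison formula gives $\theta_2\asymp\mu/(\mu+r)$ and $\theta_p\asymp n^{-\kappa}$, where $\mu\asymp p/n$. So separation fails when $r\prec pn^{\kappa-1}$.

\item[E.4] \textbf{RPC can separate when HOLP does not.} Let $p\asymp n^{1.1}$ and $v=n^{-0.3}$. For $j\ge2$ let $x_j=\sqrt{1-v}\,\phi+\sqrt v\,\zeta_j$. Here $x_1$, $\phi$ and the $\zeta_j$ are independent standard normals, except that $\mathrm{corr}(\zeta_2,\zeta_3)=1/2$. Take $\eta=n^{-0.15}x_1+x_2$. Then B2 holds with $\Pi$ removing the first coordinate and the factor direction, and $\mu\asymp n^{-0.2}$. Put $h=v/\mu_*\asymp n^{-0.1}$. By the Sherman--Morrison formula, the first three entries of $H\beta$ are asymptotic to $n^{-0.15}$, $h$ and $h/2$, and the others are $O(1/p)$. Also $1-H_{11}\asymp n^{-0.2}$, and $H_{jj}\to0$ for $j\ge2$. Thus $\theta_1/\mu\asymp n^{-0.05}$. The errors in $\hat\theta_i/\mu$ are $O(n^{-0.4}\sqrt{\log n})$. With probability tending to one, RPC has $\gamma^2=t$, while ridge HOLP with the same penalty ranks $x_3$ above $x_1$.

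\item[E.5] \textbf{The weights are needed.} Let $p=n^2$, and let $x$ be an equal mixture of two centered normal laws, indexed by $\pm$. In them $x_1$ and $x_2$ have unit variance and correlation $\pm1/2$. The other coordinates are independent with variance $1\pm1/2$. Then $\Sigma=I$, $\|M\|\to0$, and $m\omega$ converges to $2/3$ and $2$ in the two components. For $\eta=x_1+x_3/4$ we get $(\theta_1,\theta_2,\theta_3)\to(4/3,-1/3,1/4)$. So RPC prefers the null variable $x_2$ to $x_3$, which it would not do for Gaussian predictors with the same $\Sigma$.
\end{itemize}

\section{Discussion}\label{sec:disc}

RPC screening adjusts for directions whose variance is well above $p/n$ and treats weaker correlation as SIS does. It therefore separates every sufficiently strong signal in factor models, while under A1--A4 it can miss a variable at a few exceptional placements. Example E.4 gives a theoretical reason for the advantage over HOLP that WNDR observed in a strongly correlated design.

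We have not identified sharp constants. Assumption B2 excludes small penalties when $p$ is close to $n$. It would also be useful to allow predictors with heavier tails than B1 permits.

\newpage
\begin{center}\textbf{\large Supplement}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Some notations}\label{s:not}

In Sections~\ref{s:not}--\ref{s:approx} the assumptions of Theorem~\ref{thm:approx} hold, and $\lambda\in[\lambda_0,e^L]$ is fixed until the last step. Constants $c,C$ depend only on $A$ and $\delta$. The constant $c_0$ is chosen last and small, which forces $n$ to be large. The numbers $n,p,\lambda,m,\mu$ and their reciprocals are at most $e^{CL}$. A term bounded by $e^{CL-cn}$ is therefore smaller than any fixed power of them, and we call it \emph{negligible}. Inequalities between symmetric matrices are in the semidefinite order. We put $\epsilon_n=\sqrt{L/n}$.

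\begin{itemize}
\item $T_0=(I+\Sigma/\mu)^{-1}$, so that $\Sigma T_0=\mu(I-T_0)$. For $M'\ge0$, let $T_{M'}=(I+M')^{-1}$, $\omega_{M'}=1/(\lambda+x^\top T_{M'}x)$ and $\Phi(M')=nE(\omega_{M'}xx^\top)$. We write $T=T_M$.

\item $W=XX^\top+\lambda I$ is formed from the raw design. For linear combinations $u,v$ of $1,\eta,x_1,\dots,x_p$, with sample vectors $U,V\in\mathbb R^n$, let $F(u,v)=U^\top W^{-1}V$.

\item The \emph{basic variables} are $1$, $\eta$ and $x^\top a$. Their sizes are defined by
\[
|1|_*^2=1/\mu,\qquad|\eta|_*^2=\varsigma^2/\mu,\qquad|x^\top a|_*^2=a^\top T_0(I-T_0)a .
\]

\item A subscript $(k)$ means that observation $k$ is deleted. Let $\hat T_k=(I+X_{(k)}^\top X_{(k)}/\lambda)^{-1}$, $\hat b_k(v)=X_{(k)}^\top W_{(k)}^{-1}V_{(k)}$, $\hat r_k(v)=V_k-\bx_k^\top\hat b_k(v)$ and $\hat\omega_k=1/(\lambda+\bx_k^\top\hat T_k\bx_k)$. Block inversion gives
\begin{equation}\label{s:loo}
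\hat\omega_k=(W^{-1})_{kk},\quad (W^{-1}V)_k=\hat\omega_k\hat r_k(v),\quad (F-F_{(k)})(u,v)=\hat\omega_k\hat r_k(u)\hat r_k(v).
\end{equation}

\item A \emph{regular weight} is a positive function $w$ of one observation, including any latent variables, with $\|mw\|_{L_8}\le C$ and $E(1/w)\le Cm$. For such $w$, put
\begin{gather*}
M_w=nE(wxx^\top),\qquad b_w(v)=nT_{M_w}E(wxv),\\
r_w(v)=v-x^\top b_w(v),\qquad f_w(u,v)=nE\{wu\,r_w(v)\}.
\end{gather*}
Then $nE\{wx\,r_w(v)\}=b_w(v)$ and $f_w(x^\top a,x^\top a)=a^\top(I-T_{M_w})a$. The form $f_w$ is symmetric, and $f_w(v,v)=\min_b[nE\{w(v-x^\top b)^2\}+\|b\|^2]$.
\end{itemize}

We record three elementary facts. Suppose $w$ is regular and $\|Z\|_{L_4}\le C\|Z\|_{L_2}$. Then $E|Z|\ge c\|Z\|_{L_2}$, and $(E|Z|)^2/E(1/w)\le E(wZ^2)\le\|w\|_{L_2}\|Z\|_{L_4}^2$. Hence
\begin{equation}\label{s:reg}
nE(wZ^2)\asymp EZ^2/\mu .
\end{equation}
By B1 this applies to every affine function of $x$. Next, if $M'\asymp\Sigma/\mu$, then
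\begin{equation}\label{s:comp}
T_{M'}\asymp T_0,\qquad I-T_{M'}\asymp I-T_0,\qquad T_{M'}(I-T_{M'})\asymp T_0(I-T_0),
\end{equation}
because the inverses of the left sides are $I+M'$, $I+M'^{-1}$ and $M'+2I+M'^{-1}$. Finally, apart from the largest $\mathrm{rank}(I-\Pi)$ of them, the eigenvalues of $\Sigma$ sum to at most $\tr(\Pi\Sigma)$. So for $h>0$,
\begin{equation}\label{s:trace}
\tr\{\Sigma(I+h\Sigma/\mu)^{-1}\}\le(1+c_0/h)m .
\end{equation}

Besides the Bernstein and Azuma inequalities, we use the following results.
\begin{itemize}
\item[(i)] (Hsu, Kakade and Zhang, 2012.) Under B1, for $Q\ge0$, the probability that $x^\top Qx$ exceeds $A^2\{2\tr(Q\Sigma)+3u\|\Sigma^{1/2}Q\Sigma^{1/2}\|\}$ is at most $e^{-u}$.
\item[(ii)] (Vershynin, 2012, Theorem 5.39.) An $n_1\times n_2$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt{n_2}+u$ of $\sqrt{n_1}$, with probability at least $1-2e^{-cu^2}$.
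\item[(iii)] (Rudelson and Vershynin, 2013.) If $\zeta$ has independent centered sub-Gaussian coordinates, then $P(|\zeta^\top Q\zeta-E\zeta^\top Q\zeta|>u)\le2\exp\{-c\min(u^2/\|Q\|_F^2,u/\|Q\|)\}$. In particular, the centered form has $L_4$ norm at most $C\|Q\|_F$.
\end{itemize}
By B2, (i) and \eqref{s:trace}, the event $\mathcal X=\{\lambda+\|\Pi x\|^2\ge\delta m,\ x^\top T_0x\le Cm\}$ has probability at least $1-2e^{-\delta n}$.

\section{Some useful lemmas}

\begin{lemma}\label{lem:good}
With probability at least $1-e^{-cn}$, we have $W\ge(\delta m/2)I$ and $\Sigma\le C(X^\top X/n+\mu I)$. The same holds with one observation deleted.
\end{lemma}

\begin{proof}
Take a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. For a unit vector $v$, the vector $X^\top v$ satisfies B1. So (i) with $u=4n$ and a union bound give $\|X\Pi\|^2\le Cm$ with probability at least $1-e^{-n}$.

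Let $O$ be the off-diagonal part of $X\Pi X^\top$. Then $v^\top Ov$ is four times the average, over $J\subset\{1,\dots,n\}$, of $\langle\sum_{k\in J}v_k\Pi\bx_k,\sum_{l\notin J}v_l\Pi\bx_l\rangle$. Given the rows in $J$, this inner product is sub-Gaussian with parameter $A\|\Pi\Sigma\Pi\|^{1/2}\|\sum_{k\in J}v_k\Pi\bx_k\|$. It exceeds $3\sqrt n$ times this parameter in modulus with probability at most $2e^{-9n/2}$. A union bound over the $18^n$ pairs $(v,J)$ gives
\[
\|O\|\le C\sqrt{c_0m}\,\|X\Pi\|\le\delta m/2 .
\]
By B2, the diagonal of $X\Pi X^\top+\lambda I$ is at least $\delta m$ with probability at least $1-ne^{-\delta n}$. This proves the first claim.

By (ii), with probability at least $1-e^{-cn}$, $a^\top\Sigma a\le2\|Xa\|^2/n$ for all $a$ in the kernel of $\Pi$. For any $b$ it follows that
\[
b^\top\Sigma b\le4\|X(I-\Pi)b\|^2/n+2\mu\|b\|^2\le8\|Xb\|^2/n+C\mu\|b\|^2 .
\]
The proof for $n-1$ rows is identical.
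\end{proof}

\begin{lemma}\label{lem:pop}
The map $\Phi$ has a unique positive definite fixed point $M$. We have $M\asymp\Sigma/\mu$, and $\omega=\omega_M$ is regular. If $M'\asymp\Sigma/\mu$ and $(1-u)\Phi(M')\le M'\le(1+u)\Phi(M')$ with $0\le u\le1/2$, then $(1-Cu)M\le M'\le(1+Cu)M$.
\end{lemma}

\begin{proof}
The map $\Phi$ is continuous and order preserving. Let $M_+=3\Sigma/(\delta\mu)$, so that $\|\Pi M_+\Pi\|\le3c_0/\delta\le1/2$. Taking $b=\Pi x$ in $x^\top T_{M_+}x\ge2x^\top b-b^\top(I+M_+)b$ gives $x^\top T_{M_+}x\ge\|\Pi x\|^2/2$. Thus $\omega_{M_+}\le2/(\delta m)$ on $\mathcal X$. Off $\mathcal X$ we use $\omega_{M_+}\le1/\lambda$. By Cauchy--Schwarz and B1, this part contributes to $\Phi(M_+)$ at most a negligible multiple of $\Sigma$. Hence $\Phi(M_+)\le M_+$.

Let $M_-=c_-\Sigma/\mu$ with $c_0\le c_-\le1$. By \eqref{s:trace}, $E(1/\omega_{M_-})\le3m$. The argument for the lower bound in \eqref{s:reg} gives $\Phi(M_-)\ge c\Sigma/\mu$, where $c$ depends only on $A$. Choose $c_-=\min(c,1)$. The iterates of $\Phi$ started at $M_+$ then decrease to a fixed point $M$ between $M_-$ and $M_+$. Since $\omega_{M_-}\le\omega\le\omega_{M_+}$, the weight $\omega$ is regular.

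For $h>0$ we have $hT_{hM}-T=(h-1)T_{hM}T$. Therefore
\begin{equation}\label{s:hom}
\Phi(hM)=hM-(h-1)N_h,\qquad N_h=nE\{\omega\,\omega_{hM}(\lambda+x^\top T_{hM}Tx)xx^\top\},
\end{equation}
and $N_h$ is positive definite. Let $M'$ be another fixed point, and let $h$ be the least number with $M'\le hM$. If $h>1$, then $M'\le\Phi(hM)<hM$, a contradiction. So $M'\le M$, and uniqueness follows by symmetry.

Since $x=Tx+MTx$ and $TMT\le T$, on $\mathcal X$ we have
\[
\|\Pi x\|^2\le2\|Tx\|^2+2\|\Pi M\Pi\|\,x^\top Tx\le2\|Tx\|^2+Cc_0m .
\]
So $\lambda+\|Tx\|^2\ge cm$ on $\mathcal X$. For $h\asymp1$, we have $T_{hM}T\ge cT^2$, and both weights in \eqref{s:hom} are at least $c/m$ on $\mathcal X$. Also $E(1_{\mathcal X}xx^\top)\ge\Sigma/2$. Hence $N_h\ge cM$.

Now let $M'$ be as in the statement, and let $h\asymp1$ be the least number with $M'\le hM$. If $h>1$, then $M'\le(1+u)\{h-c(h-1)\}M$. Minimality gives $h-1\le Cu$. Likewise, if the greatest $h$ with $M'\ge hM$ is below one, then $M'\ge(1-u)\{h+c(1-h)\}M$, and so $1-h\le Cu$.
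\end{proof}

\begin{lemma}\label{lem:fluc}
Let $u,v$ be basic variables and write $F=F(u,v)$. Then $\|m\hat\omega_k\|_{L_8}\le C$, $\|\hat r_k(v)\|_{L_{16}}\le C\sqrt\mu|v|_*$,
\[
\|F-EF\|_{L_4}\le Cn^{-1/2}|u|_*|v|_*,\qquad P(|F-EF|>C\epsilon_n|u|_*|v|_*)\le Ce^{-10L}.
\]
The last bound also holds when $V$ is a fixed centered vector $\varepsilon$, with $|\varepsilon|_*=\hat\sigma/\sqrt\mu$. In that case $EF=0$.
\end{lemma}

\begin{proof}
The bound on $\hat\omega_k$ follows from \eqref{s:loo}, Lemma~\ref{lem:good} and $\hat\omega_k\le1/\lambda$.

We claim that there is an event $\mathcal G_k$, determined by the other observations and of probability at least $1-e^{-cn}$, on which the conditional $\psi_2$ norm of $\hat r_k(v)$ is at most $C\sqrt\mu|v|_*$. Suppose that the conclusions of Lemma~\ref{lem:good} hold without row $k$. Since $1/n\le\mu/\lambda$,
\begin{equation}\label{s:That}
\Sigma\le C\mu\hat T_k^{-1},\qquad\hat T_k\le CT_0 .
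\end{equation}
Also $\|X_{(k)}\hat b_k\|\le\|V_{(k)}\|$ and $\|\hat b_k\|^2\le V_{(k)}^\top W_{(k)}^{-1}V_{(k)}\le C\|V_{(k)}\|^2/m$. Thus
\begin{equation}\label{s:bhat}
\hat b_k(v)^\top\Sigma\hat b_k(v)\le C\|V_{(k)}\|^2/n .
\end{equation}
With probability at least $1-e^{-n}$, the right side is at most $C\|v\|_{\psi_2}^2$. The conditional $\psi_2$ norm of $\hat r_k(v)$ is then at most $C\|v\|_{\psi_2}$. This proves the claim for $v=1$ and $v=\eta$.

For $v=x^\top a$, split $a$ into $a_1=T_0a$ and $a_2=(I-T_0)a$. The preceding argument applies to $x^\top a_1$, because $a_1^\top\Sigma a_1=\mu|v|_*^2$. The other residual is $\bx_k^\top\hat T_ka_2$, and \eqref{s:That} gives
\[
a_2^\top\hat T_k\Sigma\hat T_ka_2\le C\mu\,a_2^\top T_0a_2\le C\mu|v|_*^2 .
\]
This proves the claim. We take $\mathcal G_k$ to serve both $u$ and $v$.

On every outcome, $|\hat r_k(v)|\le|V_k|+\|\bx_k\|\|V\|/\sqrt\lambda$. Moreover $\|v\|_{\psi_2}\le e^{CL}|v|_*$, since $T_0(I-T_0)\ge\mu\Sigma/(p+\mu)^2$. So the moments of $\hat r_k(v)/|v|_*$ of any fixed order are at most $e^{CL}$, and events of probability $e^{-cn}$ contribute negligibly. This gives the $L_{16}$ bound.

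Normalize so that $|u|_*=|v|_*=1$. Let $E_k$ denote expectation given the first $k$ observations. By \eqref{s:loo},
\[
F-EF=\sum_k(E_k-E_{k-1})D_k,\qquad D_k=\hat\omega_k\hat r_k(u)\hat r_k(v).
\]
Let $D_k'$ be $D_k$ restricted to $\mathcal G_k\cap\{\hat\omega_k\le2/(\delta m)\}$. Given the other observations, $D'_k$ has sub-exponential norm at most $C\mu/m=C/n$. By Jensen's inequality, $E_{k-1}|(E_k-E_{k-1})D'_k|^j\le j!(C/n)^j$ for all $j\ge2$. By Bernstein's inequality for martingales, the sum formed from the $D_k'$ exceeds $C(\sqrt{z/n}+z/n)$ in modulus with probability at most $2e^{-z}$, for all $z>0$. The sum formed from the $D_k-D_k'$ is negligible in $L_4$. Both bounds on $F-EF$ follow, the second with $z=10L$ and Markov's inequality.

For a fixed $\varepsilon$, we have $\hat r_k(\varepsilon)=\varepsilon_k-\bx_k^\top\hat b_k(\varepsilon)$. The second term is treated as before, using \eqref{s:bhat}. The first term contributes to $D_k'$ a variable with conditional $\psi_2$ norm at most $C|\varepsilon_k|\sqrt\mu/m$. The squares of these norms sum to at most $C|\varepsilon|_*^2/n$, so Azuma's inequality for sub-Gaussian differences gives the same tail bound. Finally, $E(W^{-1}U)_k$ does not depend on $k$, and $\sum_k\varepsilon_k=0$. Hence $EF=0$.
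\end{proof}

The next lemma identifies the mean. Its proof never needs $x^\top Tx$ to concentrate. It uses only the concentration of $a^\top\hat T_1a$ for fixed $a$, applied at $a=\bx_1$.

\begin{lemma}\label{lem:bias}
Let $w$ be a regular weight with $\|m(w-\omega)\|_{L_2}\le Cn^{-1/2}$. For basic variables $u,v$, we have $|EF(u,v)-f_w(u,v)|\le Cn^{-1/2}|u|_*|v|_*$.
\end{lemma}

\begin{proof}
First let $w$ be any regular weight, so that $M_w\asymp\Sigma/\mu$. Put $b=b_w(v)$ and $r=r_w(v)$. We have
\begin{equation}\label{s:res}
\|r\|_{L_4}\le C\sqrt\mu|v|_*,\qquad|x^\top b|_*\le C|v|_* .
\end{equation}
For $v=1$ or $\eta$, this follows from $b^\top(I+M_w)b=nE(wv^2)-f_w(v,v)\le C|v|_*^2$. For $v=x^\top a$, it follows from $r=x^\top T_{M_w}a$, $b=(I-T_{M_w})a$ and \eqref{s:comp}.

Evaluate $w$ and $r$ at the first observation. By \eqref{s:loo} and exchangeability,
\[
EF(u,r)=nE\{\hat\omega_1\hat r_1(u)r\},\qquad EF(u,x^\top b)=E\hat b_1(u)^\top b+E\{\hat\omega_1\hat r_1(u)\hat r_1(x^\top b)\}.
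\]
Since $\hat b_1(u)$ is independent of the first observation, $nE\{w\hat r_1(u)r\}=f_w(u,v)-E\hat b_1(u)^\top b$. As $v=r+x^\top b$, we obtain
\[
EF(u,v)-f_w(u,v)=nE\{(\hat\omega_1-w)\hat r_1(u)r\}+E\{\hat\omega_1\hat r_1(u)\hat r_1(x^\top b)\}.
\]
H\"older's inequality, Lemma~\ref{lem:fluc} and \eqref{s:res} now give
\begin{equation}\label{s:bias}
|EF(u,v)-f_w(u,v)|\le C\{\|m(\hat\omega_1-w)\|_{L_2}+1/n\}|u|_*|v|_* .
\end{equation}
It remains to prove that $\|m(\hat\omega_1-\omega)\|_{L_2}\le Cn^{-1/2}$.

Let $\bar T=E\hat T_1$ and $\bar w=1/(\lambda+x^\top\bar Tx)$. By Jensen's inequality, $\bar w\le E(\hat\omega_1\mid\bx_1)$. By \eqref{s:That} and $\hat T_1\le I\le e^{CL}T_0$, we have $\bar T\le CT_0$. With \eqref{s:trace}, these facts show that $\bar w$ is regular.

We have $a^\top\hat T_1a=\|a\|^2-F_{(1)}(x^\top a,x^\top a)$. By \eqref{s:loo} and Lemma~\ref{lem:fluc}, replacing $F_{(1)}$ by $F$ here costs at most $Ca^\top T_0a/n$ in $L_4$. So $\|a^\top(\hat T_1-\bar T)a\|_{L_4}\le Cn^{-1/2}a^\top T_0a$ for every fixed $a$. Apply this conditionally at $a=\bx_1$, and note that $\|x^\top T_0x\|_{L_4}\le Cm$ by (i). Since $\hat\omega_1-\bar w=\hat\omega_1\bar w\,\bx_1^\top(\bar T-\hat T_1)\bx_1$, H\"older's inequality gives
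\begin{equation}\label{s:wbar}
\|m(\hat\omega_1-\bar w)\|_{L_2}\le Cn^{-1/2}.
\end{equation}

Use \eqref{s:bias} with $w=\bar w$ and $u=v=x^\top a$. It gives $|a^\top(\bar T-T_{M_{\bar w}})a|\le Cn^{-1/2}a^\top T_0a$ for all $a$. By \eqref{s:comp}, $\bar w/\omega_{M_{\bar w}}=1+O(n^{-1/2})$ uniformly in $x$. Hence $M_{\bar w}$ lies between $(1\pm Cn^{-1/2})\Phi(M_{\bar w})$. By Lemma~\ref{lem:pop}, it lies between $(1\pm Cn^{-1/2})M$. So $\bar w/\omega=1+O(n^{-1/2})$ uniformly in $x$. Together with \eqref{s:wbar}, this completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{s:approx}

We first outline the argument. For centered but unscaled columns, the score is a function of five values of $F$, which Lemmas~\ref{lem:fluc} and~\ref{lem:bias} control. Scaling the columns and moving $\lambda$ are then small relative perturbations.

\begin{proof}
Condition on $\varepsilon$. We may assume that it is centered and that $\beta_0=0$. Write $y$ for $\eta+\varepsilon$, $f=f_\omega$, $\bar\sigma=\varsigma+\hat\sigma$ and $a_i=(T_0)_{ii}$. Then $1-a_i=d_i/\mu$ and $|x_i|_*^2\le a_id_i/\mu$. By \eqref{s:reg}, $\Gamma\asymp\Sigma/\mu$, so $1-H_{ii}\asymp a_i$.

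\emph{Step 1: centered columns.} The minimum formula for $f$, the identity $f(v,x_i)=nE\{\omega v\,r_\omega(x_i)\}$, \eqref{s:reg} and \eqref{s:res} give
\begin{equation}\label{s:sizes}
f(1,1)\asymp\frac1\mu,\quad f(\eta,\eta)\le\frac{C\varsigma^2}\mu,\quad|f(x_i,1)|\le\frac{C\sqrt{a_id_i}}\mu,\quad|f(x_i,\eta)|\le\frac{C\varsigma\sqrt{a_id_i}}\mu .
\end{equation}
Also $|f(1,\eta)|\le C\varsigma/\mu$ by Cauchy--Schwarz, and $f(x_i,x_i)\le Cd_i/\mu$ by \eqref{s:comp}.

Set $f(\cdot,\varepsilon)=0$. By the lemmas, with probability at least $1-Cpe^{-10L}$, we have $W\ge(\delta m/2)I$ and $|F(u,v)-f(u,v)|\le C\epsilon_n|u|_*|v|_*$ for $u=v=\eta$ and for all $u\in\{1,x_i\}$, $v\in\{1,x_i,\eta,\varepsilon\}$, $i\le p$. We work on this event. On it $F(y,y)\le C\bar\sigma^2/\mu$.

For the centering projection $P_n$,
\[
P_n(P_nXX^\top P_n+\lambda I)^{-1}P_n=W^{-1}-W^{-1}1_n1_n^\top W^{-1}/F(1,1).
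\]
So for the design $P_nX$,
\begin{equation}\label{s:cent}
\hat\beta_i=F(x_i,y)-\frac{F(x_i,1)F(1,y)}{F(1,1)},\qquad\lambda\xi_i=1-F(x_i,x_i)+\frac{F(x_i,1)^2}{F(1,1)} .
\end{equation}
With $f$ in place of $F$, these expressions equal $\beta_i^*=[(I+\Gamma)^{-1}g]_i$ and $1-H_{ii}$. To see this, use $f(x_i,v)=[b_\omega(v)]_i$, and invert the block matrix of the normal equations of $nE\{\omega(\eta-b_0-x^\top b)^2\}+\|b\|^2$ in the two possible orders.

It follows from \eqref{s:sizes} and \eqref{s:cent} that
\[
|\beta_i^*|\le\frac{C\bar\sigma\sqrt{a_id_i}}\mu,\qquad|\hat\beta_i-\beta_i^*|\le\frac{C\epsilon_n\bar\sigma\sqrt{a_id_i}}\mu,\qquad|\lambda\xi_i-(1-H_{ii})|\le C\epsilon_na_i .
\]
This proves both bounds of the theorem for $P_nX$. We also get $|\hat\theta_i|\le C\bar\sigma\sqrt{d_i}$ and $1-\lambda\xi_i\le F(x_i,x_i)\le Cd_i/\mu$.

\emph{Step 2: scaling.} Let $Z_j$ be the columns of $P_nX$. Put $B_i=(\lambda I+\sum_{j\ne i}Z_jZ_j^\top)^{-1}$ and $q_i=Z_i^\top B_iZ_i$. The Sherman--Morrison formula gives
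\[
\lambda\xi_i=\frac1{1+q_i},\qquad\hat\theta_i=\frac{\mu Z_i^\top B_i\tilde Y}{\sqrt{1+q_i}},\qquad\tilde Y^\top B_i\tilde Y\le F(y,y)+\frac{\hat\theta_i^2}{\mu^2}\le\frac{C\bar\sigma^2}\mu .
\]
Multiply each column, and also $\lambda$, by arbitrary factors $1+O(\epsilon_n)$. The new $B_i$ lies between $(1\pm C\epsilon_n)B_i$. So $\lambda\xi_i$ changes by a factor $1+O(\epsilon_n)$, and $\hat\theta_i$ changes by at most
\[
C\epsilon_n\mu\{q_i/(1+q_i)\}^{1/2}(\tilde Y^\top B_i\tilde Y)^{1/2}\le C\epsilon_n\bar\sigma\sqrt{d_i}.
\]
By Bernstein's inequality, all sample variances are $1+O(\epsilon_n)$ with probability at least $1-Cpe^{-10L}$. This proves the theorem at a fixed $\lambda$.

\emph{Step 3: uniformity.} The grid $\lambda_0(1+1/n)^j$ has at most $e^{3L}$ points in $[\lambda_0,e^L]$. The events above hold at all of them with probability at least $1-Ce^{-6L}\ge1-e^{-L}$. Step 2 compares the sample quantities at any $\lambda$ with those at the grid point just below it. The values of $d_i$ at the two penalties are comparable. The population quantities at the two penalties are equally close. Indeed, take $\varepsilon=0$ and an outcome on which the fixed-penalty events hold at both, and use Step 2 and the triangle inequality. This completes the proof.
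\end{proof}

The proof gives two variants at a fixed $\lambda$.
\begin{itemize}
\item[V1] If $\eta=x^\top\beta$ and $\mu\ge1$, we may take $\varsigma^2=\mu\beta^\top(I-T_0)\beta$. Treat $\eta$ as the basic variable $x^\top\beta$, whose size is at most $\varsigma/\sqrt\mu$. Then $f(\eta,\eta)\le C\varsigma^2/\mu$ by \eqref{s:comp}. Since $a_i\ge1/(1+1/\mu)\ge1/2$, the last bound of \eqref{s:sizes} follows from Cauchy--Schwarz.

\item[V2] Let $q=x^\top Tx$, and let $\mathcal F$ be a $\sigma$-field with $\|q-E(q\mid\mathcal F)\|_{L_4}\le Cm/\sqrt n$. Then we may compute $\Gamma$ and $g$ with $w=1/\{\lambda+E(q\mid\mathcal F)\}$ in place of $\omega$. Indeed, $w\le E(\omega\mid\mathcal F)$ and $E(1/w)=E(1/\omega)$, so $w$ is regular. Also $w-\omega=w\omega\{q-E(q\mid\mathcal F)\}$, so Lemma~\ref{lem:bias} applies. Steps 1 and 2 use nothing else about the weight.
\end{itemize}

\section{Proofs of Theorems~\ref{thm:sure} and~\ref{thm:factor}}\label{s:screen}

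Constants may now also depend on $B$ and on the implied constants in the hypotheses.

\begin{proof}[Proof of Theorem~\ref{thm:sure}]
The hypotheses imply $\kappa<1/2$, $s\preceq n^{2\kappa}$ and $1\le\mu\preceq p/n$. Let $Q=\mu H$ and $\Lambda=\min\{\mu,\alpha_{\max}(\Sigma)\}\ge1$. By \eqref{s:comp},
\[
Q_{ii}\asymp d_i,\qquad\|Q\|\le C\Lambda,\qquad\|Q\|_F^2\le\|Q\|\tr Q\le C\Lambda p,\qquad1-H_{ii}\asymp1 .
\]
Let $Q^\circ$ be the off-diagonal part of $Q$, so that $\|Q^\circ\|\le\|Q\|$. For a uniformly random placement and distinct $k,l,l'$,
\[
EQ_{\pi(k)\pi(l)}^2=\frac{\|Q^\circ\|_F^2}{p(p-1)},\qquad EQ_{\pi(k)\pi(l)}Q_{\pi(k)\pi(l')}=\frac{\|Q^\circ1_p\|^2-\|Q^\circ\|_F^2}{p(p-1)(p-2)} .
\]
Thus $Z_k=\sum_{l\ne k}Q_{\pi(k)\pi(l)}b_l$ satisfies
\[
EZ_k^2\le C\|b\|^2(\Lambda/p+s\Lambda^2/p^2)\le C\Lambda/p,
\]
because $s\Lambda\preceq p$. Call $\pi$ exceptional if $|Z_k|>Q_{\pi(k)\pi(k)}|b_k|/2$ for some $k$. By Markov's inequality, the proportion of exceptional placements is at most $CsN/p$.

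Fix any other placement. For $i\in t$, the ratio $(Q\beta)_i/(Q_{ii}\beta_i)$ lies in $[1/2,3/2]$. So $|\theta_i|\ge h$, where $h=c'dn^{-\kappa}$ for a constant $c'>0$. It also follows that $\beta^\top Q\beta\le C\|b\|^2\le C$. Hence $\varsigma\le C$ in V1, and $\|\theta\|^2\le C\|Q\|\beta^\top Q\beta\le C\Lambda$.

Apply V1 with $L=cd^2n^{1-2\kappa}$ and $c$ small. Outside an event of probability at most $e^{-L}+P(\hat\sigma>B)$, we have $\max_i|\hat\theta_i-\theta_i|\le h/4$. Then every variable ranked at least as high as some true variable has $|\theta_i|\ge h/2$. There are at most $4\|\theta\|^2/h^2\le CN$ such variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We have $\Sigma=GG^\top+D$, with $D$ diagonal and $\delta I\le D\le I$. So B1 holds with $A^2/\delta$ in place of $A^2$. Let $\Pi$ project on the orthogonal complement of the columns of $G$. Then $\|\Pi\Sigma\Pi\|\le1$, $m\asymp p$ and $E(\|\Pi x\|^2\mid\mathcal F)\ge\delta(p-k_0)$. By (iii), B2 holds for large $n$ with $\delta/2$ in place of $\delta$.

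In the notation of V2,
\[
q-E(q\mid\mathcal F)=2\phi^\top G^\top T\zeta+\zeta^\top T\zeta-E(\zeta^\top T\zeta\mid\mathcal F).
\]
Conditioning on $\mathcal F$ shows that its $L_4$ norm is at most $C(\|TG\|_F+\|T\|_F)$. Here $\|TG\|_F^2\le\tr(T\Sigma)\le Cm$ and $\|T\|_F^2\le p$. The norm is thus at most $C\sqrt m\le Cm/\sqrt n$, and V2 applies.

The weight $w$ is $\mathcal F$-measurable. Therefore $\Gamma=GJ_1G^\top+J_2$, where $J_1\asymp I/\mu$ by \eqref{s:reg}, and $J_2=nE(w\zeta\zeta^\top)\asymp I/\mu$ is diagonal. Put $J=(I+J_2)^{-1}\asymp I$. The Woodbury identity gives
\[
H\beta=JJ_2\beta+JG(J_1^{-1}+G^\top JG)^{-1}(G^\top\beta-G^\top JJ_2\beta).
\]
Let $\ell=\alpha_{\min}(G^\top G)$. The rows of $G$ have norm at most one. The inverse above has norm at most $C/\ell$, and its product with $G^\top J^{1/2}$ has norm at most $C/\sqrt\ell$. Moreover $\|G^\top\beta\|^2+\delta\|\beta\|^2\le\beta^\top\Sigma\beta\le C$ and $1-H_{ii}\asymp1$. So, uniformly in $i$,
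\[
\theta_i=h_i\beta_i+O(\mu/\ell+\ell^{-1/2})=h_i\beta_i+o(n^{-\kappa}),\qquad h_i\asymp1,
\]
by \eqref{eq:strength}. Hence $\Delta\succeq n^{-\kappa}$. Apply V2 with $\varsigma\le C$ and $L=cn^{1-2\kappa}$, where $c$ is small. By \eqref{eq:score}, separation holds with $\rho_n=\sqrt\lambda\,(\min_{i\in t}|\theta_i|+\max_{i\notin t}|\theta_i|)/(2\mu)$.
\end{proof}

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Assumption A2 follows from (ii), and the other assumptions are immediate. Since $\mathrm{cov}(x_2,\eta)=0$, the columns $\tilde X_2,\dots,\tilde X_p$ are independent of $Y$. They are i.i.d.\ and uniform on the sphere of radius $\sqrt n$ in $1_n^\perp$. By (ii), on that subspace $\tilde X\tilde X^\top=p'I+O_P(\sqrt{np})$ in operator norm, where $p'=n(p-1)/(n-1)$. Hence $(p'+\lambda)(\tilde X\tilde X^\top+\lambda I)^{-1}=I+O_P(1/n)$ there, uniformly in $\lambda$.

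Let $Z_j=\tilde X_j^\top\tilde Y/\|\tilde Y\|$, so that $|Z_j|\le\sqrt n$. Uniformly in $j$ and $\lambda$,
\[
(p'+\lambda)\hat\beta_j/\|\tilde Y\|=Z_j+O_P(n^{-1/2}),\qquad\lambda\xi_j=1+O_P(n^{-2}).
\]
So both methods rank the numbers $|Z_j|+o_P(1)$. The variables $Z_2,\dots,Z_p$ are i.i.d.\ and asymptotically standard normal. For fixed $u$, the fraction of them with $|Z_j|>u+1$ converges in probability to a positive constant. Since $K\prec p$, the probability that $x_2$ is retained for some $\lambda$ has upper limit at most $P\{|N(0,1)|>u\}$. Now let $u\to\infty$. For raw columns, the same argument applies with $XX^\top=pI+O_P(\sqrt{np})$ and with maximal column length $O_P(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sph}]
(a) Condition on the event that $\|z\|^2/p\in[1/c_1,c_1]$ for every observation. It contains the event in A2. The rows remain i.i.d., $z$ remains spherical, and its covariance becomes $hI$ with $h\in[1/c_1,c_1]$. A uniform vector $z$ on the sphere of radius $r$ satisfies $Ee^{a^\top z}\le e^{r^2\|a\|^2/(2p)}$. So $x/\sqrt h$ satisfies B1 with $A=c_1$.

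With $\Pi=I$ we have $m\ge p\succ n\alpha_{\max}(\Sigma)$. Write $\|x\|^2=\|z\|^2\zeta^\top\Sigma\zeta/\|\zeta\|^2$, where $\zeta\sim N(0,I_p)$. By (iii), $\zeta^\top\Sigma\zeta\ge p/2$ and $\|\zeta\|^2\le2p$, except with probability $4\exp\{-cp/\alpha_{\max}(\Sigma)\}\le e^{-n}$. So B2 holds with $\delta=1/(4c_1^2)$.

(b) Apply V2 with $\mathcal F=\sigma(\|z\|)$. Let $Q=\Sigma^{1/2}T\Sigma^{1/2}$ and $Q_0=Q-(\tr Q/p)I$. Write $z=\|z\|v$, where $v=\zeta/\|\zeta\|$ and $\zeta\sim N(0,I_p)$ is independent of $\|z\|$. Then
\[
q-E(q\mid\mathcal F)=(\|z\|^2/p)\,E(\zeta^\top Q_0\zeta\mid v).
\]
By B1, Jensen's inequality and (iii), its $L_4$ norm is at most $C\|Q\|_F$. Also $\|Q\|_F^2\le\|Q\|\tr Q\le C\mu m=Cm^2/n$, so V2 applies. The weight $w$ depends only on $\|z\|$. Hence $\Gamma=nE(w\|z\|^2/p)\Sigma$, and the scalar factor is of order $1/\mu$ by \eqref{s:reg}.
\end{proof}

\end{document}
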